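# Worst-Case Round Complexity of Distributed Laplacian Filtering via Windowed Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Chebyshev filtering approximates a multiplier on the whole Laplacian spectrum, so a few nodes of high degree can make it slow on a sparse network. We determine how far any distributed algorithm can improve on it, in the worst case over networks in which every $k$ nodes span edge weight at most $\rho k$. For a union of continuous multipliers of the non-normalized Laplacian, let $A_K$ be the supremum of the errors of best degree-$K$ polynomial approximation on the intervals $[w^2,(w+2\sqrt\rho)^2]$, $w\ge0$. No $K$-round algorithm, linear or not, guarantees an error below $A_K$ relative to the Euclidean norm of the input. For $K\ge2$, a linear algorithm that knows the network and may send long messages guarantees $(1+1/K)A_K$ in $K+O(\sqrt{K\log K})$ rounds, with an absolute implied constant. Scalar messages nearly attain the lower bound for coarse dilations of smooth decaying multipliers and for first-order Tikhonov denoising. Polynomials in the Laplacian, in contrast, can require order $N^{1/3}$ on planar networks with $N$ nodes.

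## I. Introduction

When a signal is spread over a network, filtering it takes rounds of communication between neighbors. Shuman, Vandergheynst, Kressner, and Frossard [1] apply a union of graph multipliers in $K$ rounds by expanding each multiplier to order $K$ in Chebyshev polynomials on $[0,\lambda_{\max}]$. Sparsity makes each round cheap. However, the order needed for a given accuracy grows with $\lambda_{\max}$, which sparsity does not control. We ask how many rounds a sparse network really requires.

### A. The Communication Network and Its Density

Let $\mathcal G=\{\mathcal V,\mathcal E,W\}$ be a connected, undirected graph with $N$ nodes and non-negative weights. It has degrees $d_n$, degree matrix $D$, and Laplacian $L=D-W$. Its *density* is

$$\rho(\mathcal G):=\max_{\emptyset\ne\mathcal U\subseteq\mathcal V}\frac1{|\mathcal U|}\sum_{\{m,n\}\subseteq\mathcal U}W_{m,n}.$$

With weights at most one, the density is at most $1$ for trees, $3$ for planar graphs, and $k$ for symmetrized $k$-nearest-neighbor graphs. In each of these classes, $\lambda_{\max}$ is unbounded.

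### B. The Distributed Filtering Task

A union of multipliers is a continuous function $g=(g_1,\dots,g_\eta):[0,\infty)\to\mathbb R^\eta$. We write $g(L)$ for the $\eta N\times N$ matrix that stacks the $g_i(L)$. Vector norms are Euclidean and matrix norms are spectral.

A *$K$-round algorithm* is a Borel map $\mathcal A:\mathbb R^N\to\mathbb R^{\eta N}$ whose $\eta$ outputs at each node depend only on the signal values within $K$ hops. It may be nonlinear and may depend on the whole graph. The best possible guarantee is

$$\mathrm{Opt}_K(g,\rho):=\sup_{\rho(\mathcal G)\le\rho}\ \inf_{\mathcal A}\ \sup_{f\ne0}\frac{\|\mathcal A(f)-g(L)f\|}{\|f\|}.$$

This definition does not restrict message lengths. Section V treats scalar messages.

### C. Related Work

The error bounds in [1], [2] and the classical decay bounds for matrix functions [3], [4] use an interval containing the spectrum. Node-variant and edge-variant filters [5], [6] enlarge the class of algorithms. Cayley filters [7] use Jacobi iterations, with a convergence bound that depends on the maximum degree.

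The closest work on bounded density is by Bonnefont, Golénia, and Keller [8], who compare $L$ and $D$ as quadratic forms. Proposition 5 uses their inequality. For graphs of unbounded degree, decay estimates for heat kernels and eigenfunctions appear in [9], [10].

Paths give lower bounds for decentralized optimization in [11], and approximate degree bounds the query complexity of matrix functions in [12]. Reference [13] bounds the number of hops needed for power-flow sensitivities. We know of no earlier bounds for arbitrary multipliers on networks of bounded density that match in the leading constant.

Several ideas in our proofs have precedents:

- Working with $\sqrt L$ is the finite propagation speed method [14].
- On-site terms do not slow the decay in the Combes–Thomas estimate [15], and a similar splitting underlies interaction-picture simulation [16].
- Assembling polynomial approximants in the complex plane follows Dyn'kin [17].
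- The interpolation nodes in Proposition 6 are Špalek's [18].

### D. Main Contributions

Our main result is that, for every continuous $g$, every $\rho>0$, and every $K\ge2$,

$$A_K(g,\rho)\le \mathrm{Opt}_K(g,\rho),\qquad \mathrm{Opt}_{K+\lceil C\sqrt{K\log K}\rceil}(g,\rho)\le\Big(1+\frac1K\Big)A_K(g,\rho),$$

where $C$ is absolute. A one-dimensional approximation problem therefore gives the worst-case trade-off between rounds and error, up to factors tending to one in both.

We also i) find the exact geometric convergence rate for bounded analytic multipliers; ii) give nearly optimal scalar-message methods for two classes of multipliers; and iii) construct networks on which every polynomial in $L$ is far from optimal.

Section II introduces the tools. Sections III and IV give the lower and upper bounds, Section V treats scalar messages, and Section VI concludes. The longer proofs are in the Appendix.

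## II. Edge Assignments and Spectral Windows

### A. Edge Assignments

By the max-flow min-cut theorem, $\rho(\mathcal G)\le\rho$ if and only if each edge weight can be split between its endpoints so that no node receives more than $\rho$ (cf. [19]). Placing unused capacity on the diagonal gives a row-stochastic matrix $Q$ with

$$\rho\,(Q_{m,n}+Q_{n,m})=W_{m,n}\qquad(m\ne n).$$

We regard $Q$ as computed once, before any signal arrives. In a nearest-neighbor graph, each edge can go to a node that selected it.

The spectral bound suggested in [1] is $\Lambda=\max_{m\sim n}(d_m+d_n)$. We always have $4\rho(\mathcal G)\le\Lambda$. Indeed, if node $m$ takes the fraction $d_n/(d_m+d_n)$ of each edge $\{m,n\}$, it receives at most $d_m(1-d_m/\Lambda)\le\Lambda/4$.

Define two maps from signals to functions on the pairs $(m,n)$ with $Q_{m,n}>0$:

$$(S_1f)_{m,n}:=\sqrt{Q_{m,n}}\,f_m,\qquad (S_0f)_{m,n}:=\sqrt{Q_{m,n}}\,f_n.$$

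Then

$$S_1^TS_1=I,\qquad S_1^TS_0=Q,\qquad L=\rho\,(S_1-S_0)^T(S_1-S_0).\tag{1}$$

Store the coordinate $(m,n)$ at node $n$. A matrix is *$k$-local* if it only couples coordinates stored at most $k$ hops apart. Set

$$H:=H_0+H_1,\qquad H_0:=-\begin{bmatrix}0&S_0^T\\S_0&0\end{bmatrix},\qquad H_1:=\begin{bmatrix}0&S_1^T\\S_1&0\end{bmatrix}.$$

The matrix $H^2$ is block diagonal, with first block $L/\rho$. The term $H_0$ may be very large, but it is $0$-local. The term $H_1$ is $1$-local and has norm one.

### B. Spectral Windows

Let $E_K(g;I):=\min_p\max_{\lambda\in I}\|g(\lambda)-p(\lambda)\|$, where $p$ ranges over $\mathbb R^\eta$-valued polynomials of degree at most $K$.

**Definition 1.** For $u\ge0$, the *window* $I_u$ and the *windowed error* are

$$I_u:=\Big[\rho\big(\sqrt{1+u^2}-1\big)^2,\ \rho\big(\sqrt{1+u^2}+1\big)^2\Big],\qquad A_K(g,\rho):=\sup_{u\ge0}E_K(g;I_u).$$

These are the intervals in the abstract, and $I_0=[0,4\rho]$. Replacing $W$ by $W/\rho$ and $g$ by $g(\rho\,\cdot)$ reduces our statements to $\rho=1$.

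The *$t$-ellipse* of $[-1,1]$ is the closed elliptical region with semi-axes $\cosh t$ and $\sinh t$. For other intervals, we use its affine image. Bernstein's inequality [20, Ch. 8] says that a polynomial of degree $K$ bounded by one on an interval is bounded by $e^{Kt}$ on its $t$-ellipse. Taking inner products extends this to vector-valued polynomials.

Write $\sigma(\omega):=\operatorname{arcsinh}|\operatorname{Im}\omega|$.

**Lemma 1.** Let $\rho=1$, $u\ge0$, and $\omega\in\mathbb C$. Then $\omega^2$ lies in the $t$-ellipse of $I_u$ for $t=\sigma(\omega)+2(|\omega|-u)^2$.

## III. A Lower Bound for All Distributed Algorithms

Each window is the frequency band of a layered network of density at most $\rho$. On long networks of this kind, no algorithm beats the best polynomial for that window.

**Proposition 1.** For every continuous $g$, $\rho>0$, and $K\ge0$, we have $\mathrm{Opt}_K(g,\rho)\ge A_K(g,\rho)$.

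For $I_0$, the network is a path with $\lambda_{\max}<4\rho$. Thus best polynomial approximation is optimal when only a spectral bound is assumed, and any substantial gain over [1] must use other structure.

## IV. Distributed Windowed Approximation of Graph Multiplier Operators

To attain the lower bound, we must use a different polynomial in each window while paying for essentially one of them.

### A. Local Approximation of Resolvents

**Lemma 2.** Let $\rho=1$, and let $\mu$ be a finite $\mathbb C^\eta$-valued measure supported at positive distance from the real axis. For every $k\ge0$, the stacked matrix $\int d\mu(\omega)\otimes(\omega-H)^{-1}$ is within

$$\sup_{y\in\mathbb R}\int\frac{2e^{-k\sigma}}{e^{\sigma}-1}\cdot\frac{\cosh\sigma}{\cosh^2\sigma+(\operatorname{Re}\omega-y)^2}\,d|\mu|(\omega)\tag{2}$$

of a $k$-local matrix, where $\sigma=\sigma(\omega)$.

*Proof.* Let $\omega=\xi+i\sinh\sigma$ and $c=\cosh\sigma$. Points in the lower half-plane are handled by conjugation. For $|z|<1$, define

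$$C(z):=\Big[\,i(H_0-\xi)+c\,\frac{1+z^2-2zH_1}{1-z^2}\Big]^{-1}=\sum_{l\ge0}C_lz^l.$$

For $y\in[-1,1]$, the number

$$\frac{1+z^2-2zy}{1-z^2}=\frac{1+y}2\cdot\frac{1-z}{1+z}+\frac{1-y}2\cdot\frac{1+z}{1-z}$$

has positive real part. Hence the bracket is invertible, and the Hermitian part $\operatorname{Re}C(z)$ is positive definite. The bracket has a $0$-local constant term and $1$-local higher coefficients, so $C_l$ is $l$-local by induction. Substitution gives

$$C(-ie^{-\sigma})=i(\omega-H)^{-1},\qquad \Pi_\omega:=\operatorname{Re}C(0)=c\,\big(c^2+(H_0-\xi)^2\big)^{-1}.$$

For $l\ge1$ and $r<1$,

$$r^lC_l=\frac1\pi\int_0^{2\pi}\operatorname{Re}C(re^{i\theta})\,e^{-il\theta}\,d\theta.$$

The mean of $\operatorname{Re}C$ on this circle is $\Pi_\omega$. Applying Cauchy–Schwarz and letting $r\to1$ yields

$$|\langle C_lf,f'\rangle|\le2\|\Pi_\omega^{1/2}f\|\,\|\Pi_\omega^{1/2}f'\|.$$

Truncating the series at $l=k$ therefore approximates $(\omega-H)^{-1}$ by a $k$-local matrix, with remainder $\Pi_\omega^{1/2}X_\omega\Pi_\omega^{1/2}$ and $\|X_\omega\|\le2e^{-k\sigma}/(e^\sigma-1)$.

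Write $d\mu=v\,d|\mu|$ with $\|v\|=1$. The integrated remainder is

$$\int(I\otimes\Pi_\omega^{1/2})(v\otimes X_\omega)\,\Pi_\omega^{1/2}\,d|\mu|.$$

By Cauchy–Schwarz, its norm is at most $\big\|\int\|X_\omega\|\,\Pi_\omega\,d|\mu|\big\|$. Every $\Pi_\omega$ is a function of $H_0$, so this is at most (2). ∎

A $k$-local approximation of $g(H^2)$ gives a linear $k$-round algorithm for $g(L)$ with no larger error. We keep the entrywise real part of the node-to-node blocks, and the nodes forward all values they have received for $k$ rounds.

### B. Approximation Error

**Proposition 2.** There is an absolute constant $C$ with the following property. For every continuous $g$, every $K\ge2$, and every network of density at most $\rho$, some linear algorithm with $K+\lceil C\sqrt{K\log K}\rceil$ rounds and unrestricted message lengths has error at most $(1+1/K)A_K(g,\rho)$.

The overhead does not depend on $N$, $\lambda_{\max}$, $\rho$, $\eta$, or the size or smoothness of $g$. The proof gives a large value of $C$, which we have not optimized.

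### C. Analytic Multipliers

On an interval, the rate of polynomial approximation is determined by an ellipse of analyticity. At bounded density, it is determined by a strip for $F(\omega):=g(\omega^2)$, which corresponds to a parabola for $g$.

**Proposition 3.** Let $g$ be bounded and continuous, and let $s>0$.

(a) If $F$ extends analytically to $|\operatorname{Im}\omega|<\sqrt\rho\sinh s$ with $\|F\|\le M$, then

$$\mathrm{Opt}_K(g,\rho)\le\frac{2Me^{-Ks}}{e^s-1}\qquad(K\ge0).$$

(b) If $\mathrm{Opt}_K(g,\rho)=O(e^{-Ks})$, then $F$ extends analytically to that strip and is bounded on every narrower strip.

## V. Distributed Methods with Scalar Messages

### A. The Reweighted Chebyshev Recurrence

Heat kernels and spectral graph wavelets are dilations $g_t(\lambda):=g(t\lambda)$. At coarse scales, the recurrence of [1] becomes nearly optimal after a change of matrix. Define

$$M:=\tfrac12\big(I+\operatorname{diag}(Q^T\mathbf 1)\big),\qquad P:=M^{-1/2}LM^{-1/2},\qquad J:=\tfrac12M^{-1/2}(I+Q^T).$$

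Since $2M=S_1^TS_1+S_0^TS_0$, we have

$$\|(S_1-S_0)x\|^2+\|(S_1+S_0)x\|^2=4x^TMx.$$

Thus the spectrum of $P$ lies in $[0,4\rho]$. Also, $J^T=\frac12S_1^T(S_1+S_0)M^{-1/2}$ has norm at most one.

Let $p(\lambda)=\sum_{k=0}^Kc_kT_k(\lambda/(2\rho)-1)$ be a best approximation of $g_t$ on $[0,4\rho]$, where $T_k$ is the Chebyshev polynomial and $c_k\in\mathbb R^\eta$. Put $X:=P/(2\rho)-I$.

> **Algorithm 1: Distributed computation of $J^Tp(P)Jf$**
>
> Inputs at node $n$: $f_n$, row and column $n$ of $Q$, $\rho$, and $\{c_k\}$.
>
> 1. Send $f_n$ to the neighbors and compute entry $n$ of $v_0:=Jf$.
> 2. For $k=0,\dots,K$:
>    - Send $M_{n,n}^{-1/2}(v_k)_n$ to the neighbors.
>    - Compute $(J^Tv_k)_n$ and $(Xv_k)_n$.
>    - Form entry $n$ of $v_{k+1}$, where $v_1=Xv_0$ and $v_{k+1}=2Xv_k-v_{k-1}$ for $k\ge1$.
> 3. Output $\sum_{k=0}^Kc_k(J^Tv_k)_n$.

The algorithm uses $K+2$ rounds and $2(K+2)|\mathcal E|$ scalar messages, for any $\eta$.

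**Proposition 4.** Suppose $g(\lambda)=\varphi(1/(1+\lambda))$, where $\varphi\in C^2[0,1]$ and $\varphi(0)=0$. For all $t>0$, all $K$, and all networks of density at most $\rho$, the error of Algorithm 1 is at most

$$E_K(g_t;[0,4\rho])+\frac{C_g}{\sqrt{t\rho}}\ \le\ \mathrm{Opt}_K(g_t,\rho)+\frac{C_g}{\sqrt{t\rho}},$$

where $C_g$ depends only on $g$.

The hypothesis covers $e^{-\lambda}$, the multipliers $1/(1+\lambda^r)$ for integers $r\ge1$, and all compactly supported $C^2$ multipliers.

### B. Jacobi's Method with Chebyshev Acceleration

One of the alternatives considered in [1, Sec. V] is nearly optimal for first-order Tikhonov denoising at every accuracy. It needs a bound on the density, but does not need $Q$.

**Proposition 5.** Let $g(\lambda)=\tau/(\tau+\lambda)$ with $\tau>0$, and let $\sinh s=\sqrt{\tau/\rho}$. Then

$$\frac{e^{-Ks}}{2\cosh s}\le\mathrm{Opt}_K(g,\rho)\le\frac1{\cosh((K+1)s)}.$$

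The accelerated Jacobi method achieves the upper bound with scalar messages. The two bounds differ by a factor of at most four.

*Proof.* Put $\beta=1/\cosh s$ and $\Gamma=D+\tau I$. Multiply $2|f_mf_n|\le\beta^{-1}f_m^2+\beta f_n^2$ by $\rho Q_{m,n}$ and sum over $m\ne n$. This gives the weighted form of [8, Thm. 1.1(a)]:

$$|f^TWf|\le\beta f^TDf+(\beta^{-1}-\beta)\rho\|f\|^2=\beta f^T\Gamma f.$$

Hence $Y:=\Gamma^{-1/2}W\Gamma^{-1/2}$ has norm at most $\beta$. Let $r(y)=T_{K+1}(y/\beta)/T_{K+1}(1/\beta)$. Started from zero, the accelerated method applies

$$\tau\,\Gamma^{-1/2}(I-r(Y))(I-Y)^{-1}\Gamma^{-1/2}.$$

This takes $K$ scalar rounds, because $(1-r(y))/(1-y)$ is a polynomial of degree $K$. In the semidefinite order, the error matrix lies between $\pm g(L)/\cosh((K+1)s)$. The upper bound follows from $\|g(L)\|\le1$.

For the lower bound, take $u=\sinh s$ and $x=\cosh s$. An affine map of $I_u$ onto $[-1,1]$ turns $g$ into $u^2/(2x(x-y))$. Chebyshev's formula [21, Ch. II] states that

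$$E_K\big((x-y)^{-1};[-1,1]\big)=\frac{(x-\sqrt{x^2-1})^K}{x^2-1}.$$

Now apply Proposition 1. The ratio of the bounds is at most $2(1+e^{-2s})\le4$. ∎

### C. Comparison with Polynomials in the Laplacian

**Proposition 6.** For each $n\ge3$, there are an unweighted planar network with $N\le n^3$ and density at most two, and a signal $f$, with the following property. If a scalar multiplier satisfies $g(0)=1$ and $|g|\le1/30$ on $[1,\infty)$, then

$$\|p(L)f-g(L)f\|>\|f\|/30$$

for every polynomial $p$ of degree at most $n$.

The polynomial may depend on the graph and the signal, so this covers the Lanczos method as well as [1]. For $g(\lambda)=1/(1+29\lambda)$, these methods need order greater than $N^{1/3}$ to reach error $1/30$. By Proposition 5, 31 scalar rounds reach that error on every network of density at most two.

## VI. Concluding Remarks

We determined the worst-case number of rounds for Laplacian filtering on networks of bounded density, up to lower-order terms in the rounds and the error. The main points are:

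- The relevant quantity is the degree needed to approximate the multipliers on every window of length $2\sqrt\rho$ in the variable $\sqrt\lambda$.
- Nonlinear algorithms cannot beat that degree, and linear algorithms with long messages essentially attain it.
- For coarse dilations of smooth decaying multipliers, two extra scalar rounds replace $\lambda_{\max}$ by $4\rho$, at an additive error of $O((t\rho)^{-1/2})$.

Particular networks may be easier than the worst case. We have not determined how short the messages in Proposition 2 can be, or whether its overhead in rounds is necessary.

## VII. Appendix

*Proof of Lemma 1.* Write $\xi=\operatorname{Re}\omega$, $v=|\omega|$, $\sigma=\sigma(\omega)$, $c=\cosh\sigma$, $x=\sqrt{1+u^2}$, and $d=u^2-v^2$. Then $x^2=\xi^2+c^2+d$.

If $t=0$, then $\omega^2=u^2\in I_u$. Suppose $t>0$. The window has center $x^2+1$ and half-length $2x$, so the claim is

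$$\frac{(2c^2+d)^2}{\cosh^2t}+\frac{4\xi^2\sinh^2\sigma}{\sinh^2t}\le4x^2.$$

With $\kappa:=\sinh^2t-\sinh^2\sigma=\cosh^2t-c^2$, this rearranges to

$$d^2\le4\kappa\big(x^2+\xi^2/\sinh^2t\big).$$

We have $\kappa=\sinh(t-\sigma)\sinh(t+\sigma)\ge2(u-v)^2\sinh t$. It therefore suffices to prove $(u+v)^2\le8Y$, where $Y:=x^2\sinh t+\xi^2/\sinh t$.

First, $Y\ge t\ge2(u-v)^2$. Next, $Y\ge u^2$ if $\sinh t\ge1$, and otherwise $Y\ge\sinh^2\sigma+\xi^2=v^2$. Thus

$$u+v=2\min(u,v)+|u-v|\le(2+2^{-1/2})\sqrt Y\le\sqrt{8Y}.\qquad∎$$

*Proof of Proposition 1.* Let $\rho=1$. Since $E:=E_K(g;I_u)$ is continuous in $u$, we may assume that $q=1+u^2$ is rational. We may also assume $E>0$.

*The network.* Take layers $\mathcal V_1,\dots,\mathcal V_m$ with $|\mathcal V_{k+1}|=q|\mathcal V_k|$. Join every node of $\mathcal V_{k+1}$ to every node of $\mathcal V_k$ with weight $1/|\mathcal V_k|$. Assigning each edge to its endpoint in the later layer shows that the density is at most one.

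The normalized indicators of the layers span an invariant subspace of $L$. On it, $L$ acts as a tridiagonal matrix $L_m$, with off-diagonal entries $-\sqrt q$ and with diagonal entries $1+q$ except at the two ends.

Take a $K$-round algorithm with finite error $e$. Restrict its inputs to this subspace and project its outputs onto it. We obtain a map $\mathcal B$ with $\|\mathcal B(x)-g(L_m)x\|\le e\|x\|$, whose output at $k$ depends only on the $x_l$ with $|l-k|\le K$.

*The signal.* A functional certifying best approximation from a finite-dimensional subspace can be chosen as a finite convex combination of extreme points of the dual unit ball [22, Ch. II]. Here this gives finitely many points $\lambda_j=1+q-2\sqrt q\cos\theta_j$ and nonzero vectors $\nu_j\in\mathbb R^\eta$ such that

$$\sum_j\|\nu_j\|=1,\qquad\sum_j\langle\nu_j,g(\lambda_j)\rangle=E,\qquad\sum_j\nu_j\cos k\theta_j=0\quad(0\le k\le K).$$

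With independent standard Gaussians $\alpha_j,\beta_j$, put $\psi_j(k)=\alpha_j\cos k\theta_j+\beta_j\sin k\theta_j$ and

$$X_k=\sum_j\|\nu_j\|^{1/2}\psi_j(k),\qquad Z_k=\sum_j\|\nu_j\|^{-1/2}\nu_j\psi_j(k).$$

Then $\mathbb E\|X\|^2=\mathbb E\|Z\|^2=m$, and $\mathbb E[Z_kX_l]=0$ for $|k-l|\le K$. By joint Gaussianity, $Z_k$ is independent of the inputs to $\mathcal B(X)_k$. Hence $\mathbb E\langle\mathcal B(X),Z\rangle=0$.

For a fixed polynomial $p$, the vector $p(L_m)\psi_j-p(\lambda_j)\psi_j$ is supported on $O(1)$ entries near the ends and has bounded second moment. Approximating $g$ uniformly on $[0,2(1+q)]$ gives

$$\mathbb E\|g(L_m)\psi_j-g(\lambda_j)\otimes\psi_j\|^2=o(m).$$

Consequently, by Cauchy–Schwarz,

$$mE+o(m)=\mathbb E\langle g(L_m)X-\mathcal B(X),Z\rangle\le em.$$

The $o(m)$ term does not depend on the algorithm. Letting $m\to\infty$ completes the proof. ∎

*Proof of Proposition 2.* Let $\rho=1$ and $\epsilon:=A_K(g,1)$, which we may assume finite. All implied constants below are absolute. It suffices to treat $K$ above an absolute threshold, since smaller $K$ follow from the monotonicity of $A_K$ after enlarging $C$. Set

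$$a:=\sqrt{12\log K/K},\qquad u_j:=j/K^2,\qquad r_j:=u_j+a,$$

and assume $2K^{-2}\le a\le2/3$. Choose $n$ with $r_{n-1}\ge\|H\|+1$.

*Step 1: Neighboring windows.* Let $p_j$ be a best degree-$K$ approximation on $I_{u_j}$, and put $\Delta_j:=p_j-p_{j+1}$. Then $\|\Delta_j\|\le2\epsilon$ on $I_{u_j}\cap I_{u_{j+1}}$.

Since $\sqrt{1+u^2}$ is $1$-Lipschitz, this intersection omits at most a fraction $1/(2K^2)$ of $I_{u_j}$. Mapping the intersection onto $[-1,1]$ therefore sends $I_{u_j}$ into $[-1-2K^{-2},1]$, which lies in the $(2/K)$-ellipse. So $\|\Delta_j\|\le2e^2\epsilon\le15\epsilon$ on $I_{u_j}$. Lemma 1 now gives

$$\|\Delta_j(\omega^2)\|\le15\epsilon\exp\big(K\sigma(\omega)+2K(|\omega|-u_j)^2\big)\qquad(\omega\in\mathbb C).\tag{3}$$

*Step 2: Joining the polynomials.* Let $Y$ have density $\gamma(y)=\sqrt{20K/\pi}\,e^{-20Ky^2}$, so that $\Pr(|Y|\ge d)\le e^{-20Kd^2}$. Define the entire functions

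$$\phi_j(\omega):=\int_{-r_j}^{r_j}\gamma(\omega-y)\,dy,\qquad \tilde F(\omega):=p_n(\omega^2)+\sum_{j=0}^{n-1}\Delta_j(\omega^2)\phi_j(\omega).$$

Fix a real $\omega$ with $|\omega|\le\|H\|$. Then $\phi_j(\omega)=\Pr(|\omega-Y|\le r_j)$. Let $\phi_j^*$ be the same probability conditioned on $|Y|\le a/2$, and let $F^*$ be $\tilde F(\omega)$ with $\phi_j^*$ in place of $\phi_j$.

By telescoping, $F^*$ is the conditional mean of $p_{j(Y)}(\omega^2)$, where $j(Y)$ is the least $j$ with $|\omega-Y|\le r_j$. When $|Y|\le a/2$, our bounds on $a$ give $u_{j(Y)}\le|\omega|\le u_{j(Y)}+1$, so $\omega^2\in I_{u_{j(Y)}}$. Hence $\|F^*-g(\omega^2)\|\le\epsilon$.

Put $d_j=\big||\omega|-r_j\big|$ and $h_j=\max(d_j,a/2)$. Conditioning changes a probability by at most $\Pr(|Y|>a/2)$. If $d_j>a/2$, then $\phi_j^*=\mathbf 1[|\omega|\le r_j]$, and the change is at most $\Pr(|Y|\ge d_j)$. In both cases, $|\phi_j-\phi_j^*|\le e^{-20Kh_j^2}$.

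Since $\big||\omega|-u_j\big|\le3h_j$, inequality (3) gives

$$\|\tilde F(\omega)-F^*\|\le15\epsilon\sum_je^{-2Kh_j^2}\le15\epsilon\,e^{-Ka^2/4}\sum_je^{-Kd_j^2}=O(K^{-3/2})\,\epsilon.$$

The last sum is $O(K^{3/2})$ because the $r_j$ have spacing $K^{-2}$. Therefore

$$\|\tilde F(H)-g(H^2)\|\le\big(1+O(K^{-3/2})\big)\epsilon.\tag{4}$$

*Step 3: A resolvent representation.* Apply Cauchy's formula to $\Delta_j(\omega^2)\phi_j(\omega)$ on the lines $\operatorname{Im}\omega=\pm a$. The Gaussian decay of $\phi_j$ justifies this. On those lines, split

$$\phi_j=\big(\phi_j-\mathbf 1[|\omega|\le r_j]\big)+\mathbf 1[|\omega|\le r_j].$$

The second part contributes integrals over two chords of the circle $|\omega|=r_j$. Its integrand there is a polynomial times $(\omega-H)^{-1}$, so we may move the chords to the arcs with $|\operatorname{Im}\omega|\ge a$. Summing over $j$ gives

$$\tilde F(H)=p_n(H^2)+\int d\mu(\omega)\otimes(\omega-H)^{-1},\tag{5}$$

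where $\mu$ is a finite measure on the two lines and these arcs.

We claim that every unit square has mass $O(K^2e^{56Ka^2}\epsilon)$ under $e^{-K\sigma}|\mu|$. On the lines, write $\omega=\xi\pm ia$, and now let $d_j=\big||\xi|-r_j\big|$. We have $|\gamma(\omega-y)|=e^{20Ka^2}\gamma(\xi-y)$ and $\int_{\mathbb R}\gamma(\omega-y)\,dy=1$. Hence

$$\big|\phi_j(\omega)-\mathbf 1[|\omega|\le r_j]\big|\le e^{40Ka^2-20Kd_j^2}.$$

When $|\omega|\le r_j$ or $|\xi|>r_j$, this follows from the Gaussian tail bound. In the remaining case, it follows from $d_j\le a$ and $|\phi_j|\le e^{20Ka^2}$.

Also, $\big||\omega|-u_j\big|\le d_j+2a$. By (3), the density of $e^{-K\sigma}|\mu|$ on the lines is at most

$$15\epsilon\,e^{56Ka^2}\sum_je^{-16Kd_j^2}=O(K^{3/2}e^{56Ka^2}\epsilon).$$

On each arc, (3) bounds the density by $15\epsilon e^{2Ka^2}$. A unit square meets $O(K^2)$ of the circles, each in length $O(1)$. This proves the claim.

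*Step 4: Localization.* Apply Lemma 2 with $k=K+m$, where $m:=2+\lceil113Ka\rceil$. On the support of $\mu$, we have $\sigma\ge a/2$ and $\cosh\sigma/(e^\sigma-1)=O(1/a)$. Moreover, $e^{2\sigma}\ge1+(\operatorname{Im}\omega)^2$. The integrand in (2) is thus at most

$$O\big(a^{-1}e^{-(m-2)a/2}\big)\,\frac{e^{-K\sigma}}{\big(1+(\operatorname{Im}\omega)^2\big)\big(1+(\operatorname{Re}\omega-y)^2\big)}.$$

Summing over unit squares bounds (2) by

$$O\big(K^2a^{-1}e^{-Ka^2/2}\epsilon\big)=O(K^{-7/2})\,\epsilon.$$

The node-to-node block of $p_n(H^2)$ is $p_n(L)$, which is $K$-local. By (4) and (5), a linear algorithm with $K+m$ rounds has error at most $(1+O(K^{-3/2}))\epsilon$. This is at most $(1+1/K)\epsilon$ for large $K$, and $m=O(\sqrt{K\log K})$. ∎

*Proof of Proposition 3.* Let $\rho=1$.

(a) Fix a network, $0<s'<s$, and $\delta>0$. Represent $F(H)e^{-\delta H^2}$ by Cauchy's formula on $\operatorname{Im}\omega=\pm\sinh s'$. The measure has density at most $Me^{\delta\sinh^2s'}/(2\pi)$. The second factor in (2) integrates to $\pi$ on each line, so Lemma 2 gives error at most

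$$2Me^{\delta\sinh^2s'}e^{-Ks'}/(e^{s'}-1).$$

Let $\delta\to0$ and $s'\to s$.

(b) By Proposition 1, $E_K(g;I_u)=O(e^{-Ks})$ uniformly in $u$. Telescope the best approximations in $K$ and apply Bernstein's inequality. This extends $g|_{I_u}$ to an analytic function $g_u$ on the interior of its $s$-ellipse. For each $s'<s$, these extensions are bounded on their $s'$-ellipses, uniformly in $u$.

When two windows overlap in an interval, their extensions agree on the convex intersection of the two open ellipses. By Lemma 1, $g_{|\omega|}(\omega^2)$ is defined whenever $\sigma(\omega)<s$. Near any $\omega_0$, it equals $g_{|\omega_0|}(\omega^2)$, so it is analytic. It agrees with $F$ on the real line and is bounded wherever $\sigma(\omega)\le s'$. ∎

*Proof of Proposition 4.* Since $\|J\|\le1$ and the spectrum of $P$ lies in $[0,4\rho]$, it suffices to prove

$$\|g(tL)-J^Tg(tP)J\|\le C_g\delta,\qquad\delta:=(t\rho)^{-1/2},$$

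for each component of $g$. Proposition 1 then gives the comparison with $\mathrm{Opt}_K$.

Let $B=S_1-S_0$, $R=(I+tL)^{-1}$, and $R'=(I+tP)^{-1}$. For unit vectors $f,f'$, put $x=Rf$ and $y=M^{-1/2}R'f'$. By (1) and the spectral theorem,

$$\|x\|\le1,\qquad\|S_0y\|\le\sqrt2,\qquad\|Bx\|,\ \|By\|\le\delta/2.$$

The equations $(I+tL)x=f$ and $(M+tL)y=M^{1/2}f'$ imply

$$\langle f,y\rangle-\langle M^{1/2}x,f'\rangle=x^T(I-M)y=\tfrac12\big(\langle S_1x,By\rangle+\langle Bx,S_0y\rangle\big).$$

The definition of $J$ also gives

$$J^TM^{1/2}=I-\tfrac12S_1^TB,\qquad J=M^{1/2}+\tfrac12M^{-1/2}S_0^TB,$$

where $\|S_0M^{-1/2}\|\le\sqrt2$. Thus $J^TR'f'$ is within $\delta/4$ of $y$, $Jx$ is within $\sqrt2\delta/4$ of $M^{1/2}x$, and $J^TM^{1/2}x$ is within $\delta/4$ of $x$. Combining these estimates,

$$\|RJ^T-J^TR'\|\le2\delta,\qquad\|R(I-J^TJ)\|\le\delta.$$

Extend $\varphi$ to a compactly supported $C^2$ function, and write $\varphi(z)=\int\hat\varphi(\xi)e^{i\xi z}d\xi$. By Plancherel and Cauchy–Schwarz, $\int|\xi\hat\varphi(\xi)|\,d\xi<\infty$. Duhamel's formula gives $\|e^{i\xi R}J^T-J^Te^{i\xi R'}\|\le2|\xi|\delta$. Finally,

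$$\varphi(R)-J^T\varphi(R')J=\varphi(R)(I-J^TJ)+\big(\varphi(R)J^T-J^T\varphi(R')\big)J.$$

Since $\varphi(0)=0$, the norm of this matrix is at most $\big(\|\varphi'\|_\infty+2\int|\xi\hat\varphi|\big)\delta$. ∎

*Proof of Proposition 6.* Take disjoint stars with $j^2-1$ nodes, for $j=2,\dots,n$, and add one node adjacent to all others. This graph is planar and has at most $n^3$ nodes. Its density is at most two, because each star node can take its edges to the star's center and to the added node.

A star with $k\ge3$ nodes has Laplacian eigenvalues $0,1,k$. Adding the last node increases by one the eigenvalue of each zero-sum eigenvector of the forest. The spectrum therefore contains $0$ and the set $\mathcal Z=\{2\}\cup\{1,4,\dots,n^2\}$.

Let $\ell_\lambda$ be the Lagrange polynomials for $\mathcal Z$. Then

$$|\ell_{j^2}(0)|=\frac2{|j^2-2|}\cdot\frac{2(n!)^2}{(n-j)!(n+j)!}\le\frac4{|j^2-2|},$$

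$$|\ell_2(0)|=\prod_{j=1}^n\frac{j^2}{|j^2-2|}\le\frac{\pi\sqrt2}{|\sin(\pi\sqrt2)|}<4.7.$$

Using $j^2-2\ge j^2/2$ for $j\ge2$, we get $\sum_{\lambda\in\mathcal Z}|\ell_\lambda(0)|<14$.

Set $\nu_0=1$ and $\nu_\lambda=-\ell_\lambda(0)$ for $\lambda\in\mathcal Z$. Then $\sum_\lambda\nu_\lambda p(\lambda)=0$ whenever $\deg p\le n$. Let $f=\sum_\lambda|\nu_\lambda|^{1/2}\chi_\lambda$, where $\chi_\lambda$ is a unit eigenvector for $\lambda$. By Cauchy–Schwarz,

$$\frac{\|(p-g)(L)f\|}{\|f\|}\ge\frac{|\sum_\lambda\nu_\lambda g(\lambda)|}{\sum_\lambda|\nu_\lambda|}\ge\frac{1-14/30}{15}>\frac1{30}.\qquad∎$$
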